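\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\dom}{\mathbb{D}}
\newcommand{\Ao}{\mathbf{A}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\tik}{\mathcal{T}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\pen}{\mathcal{F}}
\newcommand{\Breg}{\mathcal{B}_{\reg}}
\newcommand{\Oh}{\mathcal{O}}
\renewcommand{\phi}{\varphi}

\title{A short convergence proof for discretized NETT regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
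\maketitle

\begin{abstract}
Network Tikhonov (NETT) regularization solves inverse problems with a learned, possibly non-convex regularizer. Antholzer and Haltmeier analyzed its convergence when the solution space, the forward operator and the regularizer are all discretized. We derive their convergence theorem from a single inequality with a free weight, without estimating the residual and the regularizer separately. For symmetric distance measures we obtain the full theorem with no added hypothesis. For non-symmetric ones we require that the noise vanishes for both orders of the arguments. The original proof uses this tacitly, and we show that the theorem is false without it. The same inequality yields their convergence rate under a variational source condition, matching bounds on the discretization errors, a two-sided noise bound and a restriction on the constant in the parameter choice. Examples show that neither of the last two conditions can be omitted.
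\end{abstract}

\section{Introduction}

We consider the recovery of an unknown $x$ from a noisy version $y^\delta$ of the data
\begin{equation}\label{eq:ip}
  y = \Ao x \,,
\end{equation}
where $\Ao\colon \dom\subseteq\X\to\Y$ maps between Banach spaces and need not be linear. Such equations are typically ill-posed. Variational regularization \cite{scherzer} replaces them by the minimization of
\[
  \tik_{y^\delta,\alpha}(x) \coloneqq \dist(\Ao x,y^\delta)+\alpha\reg(x)\,,\qquad x\in\dom\,,
\]
with a distance measure $\dist$, a regularizer $\reg$ and a parameter $\alpha>0$.

\subsection*{Discrete NETT}

In the NETT approach of Li, Schwab, Antholzer and Haltmeier \cite{li}, the regularizer is built from a trained neural network. An implementation works with subspaces $\X_n\subseteq\X$, operators $\Ao_n\colon\dom\to\Y$ and regularizers $\reg_n\colon\X\to[0,\infty]$, and minimizes
\begin{equation}\label{eq:nett}
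  \tik_{y^\delta,\alpha,n}(x) \coloneqq \dist(\Ao_n x,y^\delta)+\alpha\reg_n(x)\,,\qquad x\in\dom\cap\X_n\,.
\end{equation}
The main theorem of Antholzer and Haltmeier \cite[Theorem 2.5]{ah} states that, for suitable parameters, minimizers of \eqref{eq:nett} converge weakly along subsequences to $\reg$-minimizing solutions of \eqref{eq:ip}. Its closest predecessor is due to P\"oschl, Resmerita and Scherzer \cite[Theorem 2.4]{prs}, who treat a fixed regularizer and the squared norm distance.

Both proofs follow two quantities, the residual and the value of the regularizer. These are estimated separately, freed from the discretization errors, added again to obtain compactness, and then taken to the limit separately. Convergence rates are derived by a second computation. The undiscretized result \cite[Theorem 2.9]{obmann} also takes the two limits separately. For a fixed regularizer and powers of the norm, there is a further approach through $\Gamma$-convergence \cite{bhs}, which needs a lower and an upper limit inequality and uniform coercivity.

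\subsection*{One inequality with a free weight}

We follow only one quantity. Let $r$ be the least value of $\reg$ among the solutions of \eqref{eq:ip}, and set
\begin{equation}\label{eq:pen}
  \pen_s(x) \coloneqq \reg(x)+s\,\dist(\Ao x,y)\,,\qquad x\in\dom\,,\ s\ge0\,,
\end{equation}
with $0\cdot\infty=0$. These functionals involve no noise, no discretization and no regularization parameter. We show directly that the discrete minimizers $x_k$ satisfy $\limsup_k\pen_s(x_k)\le r$ for every $s$. Then $s=1$ gives compactness, $s\to\infty$ identifies the limit, and $s=0$ gives convergence of the regularizer. The largest admissible weight in the same inequality gives the rates. The separate residual estimate, the recombination, the second passage to the limit and the second computation are thus no longer needed. Neither are the additional noise-dependent discretization conditions under which \cite{ah} proves rates.

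The ingredients are classical. The comparison with a discrete approximation of the solution is taken from \cite{prs,ah}. One fixed weight is used for compactness in \cite{hkps,scherzer}, and letting the weight grow is the idea behind penalty methods. Functionals like \eqref{eq:pen} also occur in approximate variational source conditions; see \cite[Remark 2]{hkm}. Our contribution is to leave the weight free, so that one estimate does all the work. The only external result used is that bounded sequences in a reflexive space have weakly convergent subsequences.

One correction to the statement in \cite{ah} is unavoidable. It assumes $\dist(y,y_k)\le\delta_k$ for the noisy data $y_k$, but its proof also uses $\dist(y_k,y)\le\delta_k$. Both bounds are assumed in \cite{li}, and they coincide for symmetric $\dist$. With the first bound alone the theorem is false. We add only the weaker condition $\dist(y_k,y)\to0$.

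\subsection*{Outline}

Section~\ref{sec:analysis} contains the convergence proof and then the rates. Section~\ref{sec:examples} gives two scalar examples showing that the conditions added to the statements of \cite{ah} cannot be omitted. Section~\ref{sec:conclusion} summarizes the results.

\section{Convergence analysis}\label{sec:analysis}

Throughout, $y\in\Ao(\dom)$ is fixed and $x^+$ is an $\reg$-minimizing solution, that is, a minimizer of $\reg$ on $\{x\in\dom\mid\Ao x=y\}$. We write $r\coloneqq\reg(x^+)$.

\subsection{Setting}

We abbreviate weakly sequentially lower semi-continuous by wslsc.

\begin{assumption}[Conditions on the exact problem]\label{ass:W}\mbox{}
\begin{enumerate}[label=(W\arabic*),leftmargin=3.5em]
\item $\X$ is reflexive and $\dom$ is weakly sequentially closed.
\item $\dist\colon\Y\times\Y\to[0,\infty]$ is wslsc and vanishes exactly on the diagonal. For some $\tau\ge1$,
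\begin{equation}\label{eq:tri}
  \dist(u,v)\le\tau\dist(u,w)+\tau\dist(w,v)\qquad\text{for all }u,v,w\in\Y\,.
\end{equation}
\item $\reg\colon\X\to[0,\infty]$ is wslsc.
\item $\Ao$ is weakly sequentially continuous.
\item The sublevel sets of $\tik_{y,1}=\pen_1$ are bounded.
\end{enumerate}
\end{assumption}

By (W2)--(W4), each $\pen_s$ is a sum of non-negative wslsc functionals and hence wslsc. All these conditions are contained in \cite[Assumptions 2.1]{ah}. The remaining conditions there ensure existence and stability of minimizers of \eqref{eq:nett}. We do not need them, because our results apply to any given minimizers.

\subsection{Convergence}

Put $\dom_n\coloneqq\{x\in\dom\cap\X_n\mid\reg_n(x)\le r+1\}$. The following conditions are those of \cite[Assumptions 2.4]{ah}, where they are imposed for every level $M>0$ in place of $r+1$.

\begin{assumption}[Conditions for convergence]\label{ass:C}
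The value $r$ is finite, and there are $z_n\in\dom\cap\X_n$ such that, as $n\to\infty$,
\begin{enumerate}[label=(C\arabic*),leftmargin=3.5em]
\item $\lambda_n\coloneqq|\reg_n(z_n)-r|\to0$,
\item $\rho_n\coloneqq\sup_{x\in\dom_n}|\reg_n(x)-\reg(x)|\to0$,
\item $\gamma_n\coloneqq\dist(\Ao_nz_n,y)\to0$,
\item $a_n\coloneqq\sup_{x\in\dom_n}|\dist(\Ao_nx,y)-\dist(\Ao x,y)|\to0$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions~\ref{ass:W} and~\ref{ass:C} hold. Let $y_k\in\Y$ satisfy $\dist(y,y_k)\le\delta_k\to0$ and $\dist(y_k,y)\to0$, the latter being automatic for symmetric $\dist$. Suppose that $\alpha_k>0$ and
\[
  \alpha_k\to0\,,\qquad n_k\to\infty\,,\qquad(\delta_k+\gamma_{n_k})/\alpha_k\to0\,.
\]
Then any minimizers $x_k$ of $\tik_{y_k,\alpha_k,n_k}$ have the following properties.\footnote{The subscript $\alpha_k$ of the functional is misprinted as $\delta_k$ in \cite[Theorem 2.5]{ah}.}
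\begin{enumerate}[label=(\alph*)]
\item Some subsequence of $(x_k)$ converges weakly.
\item If a subsequence $(x_{\sigma(k)})$ converges weakly to $x^\star$, then $x^\star$ is an $\reg$-minimizing solution.
\item Along every such subsequence, $\reg_{n_{\sigma(k)}}(x_{\sigma(k)})$ and $\reg(x_{\sigma(k)})$ tend to $\reg(x^\star)$.
\item If $x^+$ is the only $\reg$-minimizing solution, then $x_k\rightharpoonup x^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $s\ge0$ and write $n=n_k$ and $\tik_k=\tik_{y_k,\alpha_k,n}$. As soon as $\tau s\alpha_k\le1$, we get from \eqref{eq:tri}, from $\tik_k(x_k)\le\tik_k(z_n)$ and from \eqref{eq:tri} again that
\begin{equation}\label{eq:key}
\begin{aligned}
  \reg_n(x_k)+s\dist(\Ao_nx_k,y)
  &\le \tik_k(x_k)/\alpha_k+\tau s\dist(y_k,y)\\
  &\le r+\lambda_n+\tau(\gamma_n+\delta_k)/\alpha_k+\tau s\dist(y_k,y)\,.
\end{aligned}
\end{equation}
The right side tends to $r$. Thus $x_k\in\dom_n$ for large $k$, and (C2), (C4) give $\limsup_k\pen_s(x_k)\le r$. By (W5) the case $s=1$ shows that $(x_k)$ is bounded, which proves (a).

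If $x_{\sigma(k)}\rightharpoonup x^\star$, then $x^\star\in\dom$ and
\[
  \pen_s(x^\star)\le\liminf_k\pen_s(x_{\sigma(k)})\le\limsup_k\pen_s(x_{\sigma(k)})\le r
  \qquad\text{for all }s\ge0\,.
\]
Letting $s\to\infty$ forces $\Ao x^\star=y$. Hence $\pen_s(x^\star)=\reg(x^\star)\ge r$, and equality holds throughout. This proves (b) and, with $s=0$ and (C2), also (c). In the situation of (d), every subsequence of the bounded sequence $(x_k)$ has a further subsequence with weak limit $x^+$, so $x_k\rightharpoonup x^+$.
\end{proof}

\begin{remark}
It matters that $s$ stays fixed while $k\to\infty$. The errors $a_{n_k}$ and $\dist(y_k,y)$ are then multiplied by a constant and not by $1/\alpha_k$, so they may tend to zero arbitrarily slowly.
\end{remark}

\subsection{Convergence rates}

We now use \eqref{eq:key} with the largest admissible weight, $s=1/(\tau\alpha)$. The error is measured by the absolute Bregman distance of \cite{li},
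\[
  \Breg(x,x^+)\coloneqq|\reg(x)-\reg(x^+)-\reg'(x^+)(x-x^+)|\,.
\]

\begin{assumption}[Conditions for convergence rates]\label{ass:R}
The regularizer $\reg$ is G\^ateaux differentiable at $x^+$. There are $\beta,\epsilon>0$ and a continuous, concave, strictly increasing $\phi\colon[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ such that
\begin{equation}\label{eq:vi}
  \beta\Breg(x,x^+)\le\reg(x)-r+\phi(\dist(\Ao x,y))
\end{equation}
for all $x\in\dom$ with $|\reg(x)-r|\le\epsilon$ and $\dist(\Ao x,y)<\infty$.
\end{assumption}

\begin{proposition}[Error estimates]\label{prop:err}
Under Assumptions~\ref{ass:W}, \ref{ass:C} and~\ref{ass:R} there is $\omega>0$ with the following property. If $\dist(y,y^\delta)\le\delta$, $\dist(y^\delta,y)\le\delta$ and $\max\{\alpha,1/n,(\delta+\gamma_n)/\alpha\}\le\omega$, then every minimizer $x$ of $\tik_{y^\delta,\alpha,n}$ satisfies
\begin{equation}\label{eq:err}
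  \beta\Breg(x,x^+)\le\lambda_n+\rho_n+2\tau\,\frac{\delta+\gamma_n+a_n}{\alpha}
  +\sup_{t\ge0}\Bigl(\phi(t)-\frac{t}{\tau\alpha}\Bigr)\,.
\end{equation}
\end{proposition}

\begin{proof}
For small $\omega$ we have $x\in\dom_n$ and $|\reg(x)-r|\le\epsilon$. Otherwise, exceptions for $\omega=1/k$ would form a sequence that satisfies the hypotheses of Theorem~\ref{thm:conv} and contradicts (a)--(c). Inequality \eqref{eq:key} concerns one minimizer at a time, so it applies to $x$ with $s=1/(\tau\alpha)$ and gives
\[
  \pen_s(x)-r\le\lambda_n+\rho_n+\tau(\gamma_n+\delta)/\alpha+s(\tau\delta+a_n)\,.
\]
In particular, $t=\dist(\Ao x,y)$ is finite. The right side of \eqref{eq:vi} equals $\pen_s(x)-r+\phi(t)-st$, and \eqref{eq:err} follows.
\end{proof}

\begin{theorem}[Convergence rates]\label{thm:rate}
Let Assumptions~\ref{ass:W}, \ref{ass:C} and~\ref{ass:R} hold, and let $\dist(y,y^\delta)\le\delta$ and $\dist(y^\delta,y)\le\delta$. Choose $\alpha\asymp\delta/\phi(\delta)$ and $n=n(\delta)$ with $a_n+\gamma_n=\Oh(\delta)$ and $\rho_n+\lambda_n=\Oh(\phi(\delta))$. Suppose that for small $\delta$ we have $\max\{\alpha,1/n\}\le\omega$ and, for some fixed $K\ge1$,
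\begin{equation}\label{eq:K}
  \tau\alpha\le K\delta/\phi(K\delta)\,.
\end{equation}
Then minimizers $x^\delta_{\alpha,n}$ of $\tik_{y^\delta,\alpha,n}$ satisfy $\Breg(x^\delta_{\alpha,n},x^+)=\Oh(\phi(\delta))$ as $\delta\to0$.
\end{theorem}

\begin{proof}
We have $(\delta+\gamma_n+a_n)/\alpha=\Oh(\phi(\delta))$, so \eqref{eq:err} applies for small $\delta$. Its last term is at most $K\phi(\delta)$, because monotonicity, concavity and \eqref{eq:K} give
\[
  \phi(t)\le\phi(K\delta)\Bigl(1+\frac{t}{K\delta}\Bigr)\le K\phi(\delta)+\frac{t}{\tau\alpha}\,.\qedhere
\]
\end{proof}

\begin{remark}
Since $\phi(\delta)\le\phi(\tau\delta)\le\tau\phi(\delta)$, this is the rate of \cite[Theorem 2.9]{ah}. The number $\omega$ makes the smallness requirement there precise. The errors $a_{n,\delta}$ and $\gamma_{n,\delta}$ in \cite{ah} are suprema over all admissible data, including $y^\delta=y$. They therefore dominate $a_n$ and $\gamma_n$, and our discretization conditions follow from theirs.

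Condition \eqref{eq:K} holds with $K=\tau$ for $\alpha=\delta/\phi(\tau\delta)$, the value used in the proof in \cite{ah}. If $\phi(t)=ct^p$ with $0<p<1$, it holds for every $\alpha\asymp\delta/\phi(\delta)$ once $K$ is large. Its only purpose is to bound the supremum in \eqref{eq:err}. That supremum equals $\phi^{-*}(\tau\alpha)/(\tau\alpha)$, where $\phi^{-*}$ is the Fenchel conjugate of $\phi^{-1}$; compare \cite[Proposition 4]{hkm}. So \eqref{eq:K} may be replaced by $\phi^{-*}(\tau\alpha)=\Oh(\delta)$, which is what the proof in \cite{ah} needs. Arguing directly from concavity is a known device; see \cite{hm}.
\end{remark}

\section{Application to two scalar problems}\label{sec:examples}

In both examples $\X=\Y=\dom=\X_n=\R$, $\Ao_n=\Ao$, $\reg_n=\reg$ and $z_n=x^+$, so all discretization errors vanish. The maps $\Ao$, $\reg$ and $\dist$ are finite and continuous, and the Tikhonov functionals are coercive. Hence the examples also satisfy the well-posedness conditions of \cite{ah} that we left out. The non-emptiness of sublevel sets required there is understood for sufficiently large levels.

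\subsection{A one-sided noise bound}

Let $g(v)=e^{-|v|}$ and
\[
  \dist(u,v)=\min\{|u-v|,g(v)\}+\max\{|u|-|v|,0\}\,.
\]
This function vanishes exactly on the diagonal. Both summands satisfy \eqref{eq:tri} with $\tau=1$. For the first one this follows from the usual triangle inequality and $g(v)\le g(w)+|w-v|$.

Take $\Ao x=x$, $\reg(x)=x^2$ and $x^+=y=1$. For $k\ge2$ put $y_k=n_k=k$, $\delta_k=e^{-k}$ and $\alpha_k=\sqrt{\delta_k}$. Then $\dist(y,y_k)=\delta_k$, and all hypotheses of \cite[Theorem 2.5]{ah} hold. The functional $\dist(x,k)+\alpha_kx^2$ has the value $\delta_k$ at $x=0$ and is larger elsewhere. Indeed, if $|x-k|\ge\delta_k$, it is at least $\delta_k+\alpha_kx^2$. Otherwise $x>1$, and it is at least $\alpha_k>\delta_k$. Thus $x_k=0$ for all $k$, and the limit does not solve $\Ao x=1$.

The rate fails as well. Here $\Breg(x,1)=(x-1)^2$, and $|x^2-1|\le1$ implies $|x-1|\le3$ and hence $\dist(x,1)\ge(x-1)^2/25$. So \eqref{eq:vi} holds with $\beta=\epsilon=1$ and $\phi(t)=10\sqrt t$, and $\alpha_k\asymp\delta_k/\phi(\delta_k)$ satisfies \eqref{eq:K}. Nevertheless $\Breg(x_k,1)=1$ for all $k$.

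\subsection{A large constant in the parameter choice}

Let $\phi(t)=t\log(e+1/t)$ with $\phi(0)=0$, which is a concave increasing bijection of $[0,\infty)$. Take
\[
  \dist(u,v)=|u-v|\,,\quad \Ao x=\phi^{-1}(2|x|)\,,\quad \reg(x)=(1-x)^2\,,\quad x^+=y=y^\delta=0\,.
\]
Then $\Breg(x,0)=x^2$, and \eqref{eq:vi} holds with $\beta=1$ because its right side is $x^2-2x+2|x|$. Choose $\alpha=8\delta/\phi(\delta)$, which tends to zero. We have
\[
  \tik_{0,\alpha}(x)-\alpha=\Ao x-2\alpha x+\alpha x^2\ge-2\alpha x\,.
\]
Let $t=\delta^{1/4}$. Since $\alpha\phi(t)/t\to2$, the left side equals $-(1+o(1))t$ at $x=\phi(t)/2$. Every minimizer therefore satisfies $2\alpha x\ge(1+o(1))t$, and so $\Breg(x,0)\ge\sqrt\delta$ for small $\delta$. This is not $\Oh(\phi(\delta))$. Hence Theorem~\ref{thm:rate} is false if \eqref{eq:K} is omitted, even for the norm distance.

\section{Conclusion}\label{sec:conclusion}

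The convergence theorem for discrete NETT follows from inequality \eqref{eq:key} and one use of lower semi-continuity. For symmetric distance measures no hypothesis is added to those of \cite{ah}. For non-symmetric ones the printed statement is false, and it becomes true once $\dist(y_k,y)\to0$ is assumed. The same inequality gives the convergence rate under the hypotheses of Theorem~\ref{thm:rate}, where neither the two-sided noise bound nor the restriction \eqref{eq:K} can be omitted.

\end{document}
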